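# Energy thresholds for the quantum central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cushen–Hudson theorem implies that a bosonic state with finite second moments becomes Gaussian when many copies of it are mixed. We ask how many copies are needed in the worst case, for a fixed number of modes. The parameters are the standardised third moment $\beta$ of the centred state and its largest symplectic eigenvalue $\nu$, which equals $2N+1$ if the Gaussian limit is thermal with $N$ photons. For the $n$-splitter we prove the trace norm bound $C(\beta/\sqrt n+e^{-cn/(\beta\nu)^2})$. An explicit state attains it, up to the values of the constants, when $\beta\ge6$, $\nu\ge2$ and $n\ge\beta^2$. For such a fixed $\beta$, convergence therefore sets in at $n\asymp\nu^2$. The optical fibre model of Becker, Datta, Lami and Rouzé, a cascade of $n$ identical beam splitters, has an exponentially smaller threshold. For every fixed total transmissivity in $(0,1)$, its threshold in diamond norm lies between constant multiples of $\log\nu$ and $\log\nu\,(\log\log\nu)^5$. Beyond it, the worst-case error has exact order $n^{-1/2}$. The logarithmic delay also affects communication. For one mode, transmissivity above $1/2$ and fixed input energy, a cascade of $n\ge c\log N$ beam splitters can retain almost the whole quantum capacity of the pure loss channel, although its Gaussian limit is entanglement breaking.

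## I. Introduction

The classical Berry–Esseen theorem says in advance how many summands suffice for a given accuracy, knowing only their standardised third moment. No such statement holds in total variation, since sums of lattice variables remain singular with respect to the normal law.

In the quantum central limit theorem (QCLT) of Cushen and Hudson [1], $n$ copies of a centred $m$-mode state $\rho$ with finite second moments enter an $n$-splitter. The state $\rho^{\boxplus n}$ of the first output arm converges in trace norm to the Gaussian state $\rho_G$ with the same covariance matrix. Becker, Datta, Lami and Rouzé [2] obtained the rate $\mathcal O(n^{-1/(2m+2)})$ under a third moment assumption. Beigi and Mehrabi [3] reached the optimal rate $\mathcal O(n^{-1/2})$ with moments of order $\max\{3,2m\}$, and Beigi, Goodarzi and Mehrabi [4] showed that third moments suffice. These are asymptotic statements about a fixed state. A QCLT for convolutions of channels appears in [5].

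Two features of [2] suggest a finer question. First, an energy bound keeps a quantum characteristic function away from modulus one outside any neighbourhood of the origin [2, Proposition 15]. Quantum states can thus imitate a lattice only approximately, and a uniform trace norm bound becomes possible. Secondly, [2] models an optical fibre by $n$ beam splitters of transmissivity $\lambda^{1/n}$, each fed with $\rho$, and proves convergence to a Gaussian channel at rate $\mathcal O(n^{-1/(2m+2)})$. To our knowledge this rate has not been improved. The cascade mixes the copies of $\rho$ with weights that differ from $n^{-1/2}$ by bounded factors, so one might expect it to behave like the $n$-splitter.

In this paper we determine how far these results can be made uniform in the state. For the $n$-splitter we prove a non-asymptotic bound and show that its form is optimal (Theorem 1). With the standardised third moment bounded, the worst states of $N$ thermal photons need about $N^2$ copies. For the cascade with fixed $\lambda$ we obtain the optimal exponent $1/2$ for every $m$, and show that the corresponding threshold is only $(\log N)^{1+o(1)}$ (Theorem 2). The reason is arithmetic: geometric weights destroy lattice structure, whereas equal weights preserve it. Finally, we show that the capacity approximation of [2, Corollary 13] can fail for $n$ of order $\log N$ (Theorem 4).

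Several classical results are close in spirit. Bobkov and Götze [6, Theorem 7.1] prove a two-term local limit bound resembling Theorem 1, expressed through the maximum of a density. Klartag and Sodin [7] showed that unequal weights can improve normal approximation. The chain $x\mapsto ax+b$ modulo a prime exhibits a similar contrast between quadratic and polylogarithmic mixing times. The idea of controlling geometric progressions through Dobrowolski's theorem comes from Konyagin's work in that setting [8, 9]. We combine it with the canonical filtration of a lattice [10] and the reverse Minkowski theorem [11]. That non-Gaussian environments can sustain quantum communication is known from [12, 13].

**Layout of the paper:** Section II fixes the notation and Section III states the results. Section IV develops estimates on characteristic functions. The upper bounds are proved in Section V, the lower bounds in Section VI, and the statements on capacities in Section VII. The Appendix contains the arithmetic argument.

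## II. Notation and Definitions

### A. Mathematical notation

Logarithms are natural, $d:=2m$, and $\|t\|_{\mathbb T}$ is the distance from $t$ to $\mathbb Z$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $m$ and, for the cascade, on $\lambda$. They may change from line to line.

For a finite complex measure $\mu$ on $\mathbb R^d$, put $\hat\mu(u):=\int e^{iu\cdot y}d\mu(y)$, and let $\|\hat\mu\|_{\mathcal M}$ be the total variation of $\mu$. This is a Banach algebra norm, it is invariant under dilations, and it dominates the supremum norm.

### B. Moments and phase space formalism

A *quadrature* is a non-zero real linear combination of the canonical operators $x_j,p_j$, where $[x_j,p_k]=i\delta_{jk}$. For a centred state with finite second moments, define

$$\beta(\rho):=\sup_{S\text{ quadrature}}\frac{\operatorname{Tr}[\rho|S|^3]}{\operatorname{Tr}[\rho S^2]^{3/2}}\ge1 .$$

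A symplectic unitary brings $\rho$ to *Williamson form*, in which the covariance matrix is diagonal and $\operatorname{Tr}[\rho x_j^2]=\operatorname{Tr}[\rho p_j^2]=\nu_j/2$, with $\nu_j\ge1$. We write $\mathcal S(\beta,\nu)$ for the set of centred $m$-mode states with $\beta(\rho)\le\beta$ and $\max_j\nu_j\le\nu$. This set is invariant under symplectic unitaries, which also commute with the convolutions below. We may therefore assume Williamson form.

Introduce the standardised quadratures $R_{2j-1}:=\sqrt{2/\nu_j}\,x_j$ and $R_{2j}:=\sqrt{2/\nu_j}\,p_j$, and the characteristic function

$$f_T(u):=\operatorname{Tr}[Te^{iu\cdot R}],\qquad u\in\mathbb R^d .$$

We abbreviate $f:=f_\rho$. Then $f_{\rho_G}(u)=e^{-|u|^2/2}$, and the quantum Plancherel identity reads

$$\|f_T\|_{L^2}^2=\pi^m\,\Omega\,\|T\|_2^2,\qquad \Omega:=\nu_1\cdots\nu_m. \tag{1}$$

Let $W_y$ be the displacement with $W_y^\dagger RW_y=R+y$, and set $\mu*T:=\int W_yTW_y^\dagger\,d\mu(y)$. Then

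$$f_{\mu*T}=\hat\mu f_T,\qquad \|\mu*T\|_1\le\|\hat\mu\|_{\mathcal M}\|T\|_1. \tag{2}$$

### C. Quantum convolution

Given positive weights with $\sum_{\ell=0}^{n-1}w_\ell^2=1$, the *weighted convolution* of $\rho$ is the state $\sigma$ with $f_\sigma(u)=\prod_\ell f(w_\ell u)$. Equal weights give $\rho^{\boxplus n}$.

Let $\mathcal N_{\sigma,\lambda}$ be the channel that mixes its input $\omega$ with $\sigma$ at transmissivity $\lambda\in(0,1)$. Its output has characteristic function $f_\omega(\sqrt\lambda u)f_\sigma(\sqrt{1-\lambda}\,u)$. By [2, Lemmas 21 and 23], the cascade satisfies

$$\mathcal N^n_{\rho,\lambda^{1/n}}=\mathcal N_{\sigma,\lambda},\qquad \|\mathcal N_{\sigma,\lambda}-\mathcal N_{\rho_G,\lambda}\|_\diamond\le\|\sigma-\rho_G\|_1, \tag{3}$$

where $\sigma$ has weights $w_\ell=w\theta^\ell$ with $\theta:=\lambda^{1/(2n)}$. Normalisation gives $n^{-1/2}\le w\le(\lambda n)^{-1/2}$. We study the worst-case errors

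$$\Delta_n^{\rm sym}(\beta,\nu):=\sup_{\rho\in\mathcal S(\beta,\nu)}\|\rho^{\boxplus n}-\rho_G\|_1,\qquad \Delta_n^{\rm cas}(\beta,\nu):=\sup_{\rho\in\mathcal S(\beta,\nu)}\big\|\mathcal N^n_{\rho,\lambda^{1/n}}-\mathcal N_{\rho_G,\lambda}\big\|_\diamond .$$

## III. Main results

### A. Optimal non-asymptotic bounds in the QCLT

**Theorem 1 (The $n$-splitter).** *For all $n,\beta,\nu\ge1$,*

$$\Delta_n^{\rm sym}(\beta,\nu)\le C\Big(\frac\beta{\sqrt n}+e^{-cn/(\beta\nu)^2}\Big).$$

*Conversely, if $\beta\ge6$, $\nu\ge2$ and $n\ge\beta^2$, then*

$$\Delta_n^{\rm sym}(\beta,\nu)\ge c\Big(\frac\beta{\sqrt n}+e^{-Cn/(\beta\nu)^2}\Big).$$

The coefficient of $n^{-1/2}$ is thus independent of the energy, which only determines when that term takes over.

### B. Cascades of beam splitters

**Theorem 2 (The cascade).** *Fix $m$ and $\lambda\in(0,1)$.*

*(a) There is a constant $C_0$ such that $\Delta^{\rm cas}_n(\beta,\nu)\le C\beta/\sqrt n$ whenever $\beta,\nu\ge1$, $n\ge3$ and*

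$$n\ge C_0\,\beta^2\log(n\nu)\,\log^5n. \tag{4}$$

*(b) Let $\beta\ge6$ and $\nu\ge2$. Then $\Delta_n^{\rm cas}(\beta,\nu)\ge c\beta/\sqrt n$ for $n\ge C\beta^2$. Moreover, for all $n$,*

$$\Delta^{\rm cas}_n(\beta,\nu)\ge2-C\,\frac{n\log\beta}{\beta^2\log\nu}-C\nu^{-1/4}. \tag{5}$$

The following comparison is immediate.

**Corollary 3 (Exponential separation).** *Fix $m$, $\lambda$, $\beta\ge6$ and a sufficiently small $\epsilon>0$. Let $n^{\rm sym}$ and $n^{\rm cas}$ be the least integers from which the respective worst-case errors stay below $\epsilon$. As $\nu\to\infty$, with constants depending on the fixed parameters,*

$$n^{\rm sym}\asymp\nu^2,\qquad \log\nu\lesssim n^{\rm cas}\lesssim\log\nu\,(\log\log\nu)^5 .$$

We do not know whether the factor $(\log\log\nu)^5$ can be removed.

### C. Applications to capacities

Let $\mathcal Q(\mathcal N,E)$ be the quantum capacity under mean input photon number $E$. Let $\tau_N$ be the thermal state with $N$ photons, and put $g(x):=(x+1)\log(x+1)-x\log x$. For $\lambda>1/2$, the pure loss channel has capacity $g(\lambda E)-g((1-\lambda)E)$ [14]. The thermal attenuator $\mathcal N_{\tau_N,\lambda}$ is entanglement breaking for $N\ge\lambda/(1-\lambda)$ [15], and then has zero quantum capacity.

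**Theorem 4 (Delayed loss of capacity).** *Let $m=1$, $\lambda\in(1/2,1)$ and $E,\epsilon>0$. There is a constant $C'=C'(\lambda,E,\epsilon)$ with the following properties.*

*(a) For every $n$ there is an $N$ with $\lambda/(1-\lambda)\le N\le e^{C'n}$ such that the uniform mixture $\rho$ of the four coherent states $|\sqrt{N/2}\,(\pm1\pm i)\rangle$ satisfies $\rho_G=\tau_N$, $\beta(\rho)\le3$ and*

$$\mathcal Q\big(\mathcal N^n_{\rho,\lambda^{1/n}},E\big)\ge g(\lambda E)-g((1-\lambda)E)-\epsilon .$$

*(b) Suppose that $n\ge3$ and that (4) holds with $C'$ in place of $C_0$. Then for every $\rho\in\mathcal S(\beta,\nu)$, the quantum and classical capacities of the cascade at input energy $E$ are within $\epsilon$ of those of $\mathcal N_{\rho_G,\lambda}$.*

### D. Geometric progressions modulo one

Theorem 2(a) rests on the next statement, proved in the Appendix. It requires no Diophantine condition on the ratio.

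**Proposition 5.** *Given $0<\gamma_1\le\gamma_2$, there are $c_1,C_1>0$ with the following property. Let $L\ge3$ be an integer, let $\vartheta=e^{-\gamma/L}$ with $\gamma\in[\gamma_1,\gamma_2]$, and suppose that $\Xi\ge L\ge C_1\log\Xi\,\log^3L$. Then $\Phi(\xi):=\sum_{j=0}^{L-1}\|\xi\vartheta^j\|_{\mathbb T}^2$ satisfies*

$$\Phi(\xi)\ge c_1\min\{\xi^2,1\}\quad\text{for }|\xi|\le\Xi,\qquad \int_{-\Xi}^{\Xi}e^{-C_1(\log L)^2\,\Phi(\xi)}\,d\xi\le1. \tag{6}$$

## IV. Estimates on quantum characteristic functions: Proofs

Throughout this section and the next, $\rho\in\mathcal S(\beta,\nu)$ is in Williamson form.

### A. Decay estimates

The first lemma is an instance of the familiar uncertainty relation between a unitary and an observable that it shifts (cf. [16]).

**Lemma 6.** *For all $u$, we have $|f(u)|^2\le(1+|u|^2/\nu^2)^{-1}$.*

*Proof.* Let $u\ne0$ and $U:=e^{iu\cdot R}$. Since $[R_{2j-1},R_{2j}]=2i/\nu_j$, we have $U^\dagger RU=R+y$ with $|y|\ge2|u|/\nu$. The quadrature $S:=y\cdot R/|y|$ has unit variance and satisfies $[S,U]=|y|U$. If $\psi$ purifies $\rho$ and $U_0:=U-f(u)$, then

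$$|y|\,|f(u)|=\big|\langle S\psi,U_0\psi\rangle-\langle U_0^\dagger\psi,S\psi\rangle\big|\le2\sqrt{1-|f(u)|^2}.$$

Rearranging proves the claim. ∎

**Lemma 7.** *There is a random vector $Y\in\mathbb R^d$ such that*

$$s(u)^2:=1-|f(u)|^2=\mathbb E[1-\cos(u\cdot Y)],$$

*with $\mathbb E(e\cdot Y)^2=2$ and $\mathbb E|e\cdot Y|^3\le8\beta$ for all unit vectors $e$. The function $s\ge0$ is even and subadditive, and $s(u)^2\ge|u|^2/3$ for $|u|\le1/(2\beta)$.*

*Proof.* Let $J$ be the parity operator. Then $|f(u)|^2=f_{\rho\boxplus J\rho J}(\sqrt2u)$. A balanced convolution has a non-negative Wigner function [2, Lemma 16], which provides $Y$. The variable $e\cdot Y$ is distributed as the difference of two independent outcomes of $e\cdot R$, whence the moment bounds. Subadditivity follows from $2s(u)^2=\mathbb E|e^{iu\cdot Y}-1|^2$. The last claim follows from $1-\cos t\ge t^2/2-|t|^3/6$. ∎

### B. From characteristic functions to the trace norm

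The next lemma adapts arguments of [3] and [2], respectively, so that no constant depends on $\nu$.

**Lemma 8.** *(a) Every Schwartz function $F$ equals $f_T$ for an operator $T$ with*

$$\|T\|_1\le C\sum_{|\alpha|+|\alpha'|\le2m}\|u^\alpha\partial^{\alpha'}F\|_{L^2}.$$

*(b) Let $\sigma$ be a weighted convolution of $\rho$, and let $T=\mu*\sigma$ with $\int(1+|y|^2)\,d|\mu|(y)\le C$. Then $\|T\|_1\le C\|f_T\|_{L^2}^{1/(m+1)}$.*

*Proof.* Let $K:=\sum_iR_i^2=\sum_j(2/\nu_j)(2a_j^\dagger a_j+1)$. For $t\ge1$, its spectral projection $\Pi_t$ onto $[0,t]$ has rank at most $t^m\Omega$. Summing over dyadic ranges gives $\operatorname{Tr}(1+K)^{-2m}\le C\Omega$. By the Cauchy–Schwarz inequality and (1),

$$\|T\|_1\le C\,\Omega^{1/2}\|(1+K)^mT\|_2\le C\,\|f_{(1+K)^mT}\|_{L^2}.$$

If $R_k,R_{k'}$ are the two quadratures of mode $j$, left multiplication by $R_k$ acts on characteristic functions as $-i\partial_k\pm u_{k'}/\nu_j$. Since $\nu_j\ge1$, this proves (a).

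For (b), the state $W_y\sigma W_y^\dagger$ gives $K$ the mean $d+|y|^2$. Markov's inequality and the gentle measurement lemma, integrated against $|\mu|$, yield $\|T-\Pi_tT\Pi_t\|_1\le Ct^{-1/2}$. Also,

$$\|\Pi_tT\Pi_t\|_1\le(t^m\Omega)^{1/2}\|T\|_2\le t^{m/2}\|f_T\|_{L^2}.$$

If $0<\|f_T\|_{L^2}\le1$, take $t=\|f_T\|_{L^2}^{-2/(m+1)}$. Otherwise the claim is trivial. ∎

### C. Local–tail decomposition

**Proposition 9.** *Let $\sigma$ be a weighted convolution of $\rho$ with $w_\ell\le\kappa/\sqrt n$ for all $\ell$. There are $a\in(0,1]$ and $C$, depending only on $m$ and $\kappa$, such that*

$$\|\sigma-\rho_G\|_1\le C\frac\beta{\sqrt n}+C\,\mathcal T^{1/(2m+2)},\qquad \mathcal T:=\int_{|u|\ge a\sqrt n/\beta}|f_\sigma(u)|^2\,du .$$

As in [4], we use a truncation to make up for the missing higher moments. Here it is applied to a classical measurement outcome.

*Proof.* Put $\varepsilon:=\beta/\sqrt n$. The constant $a$ is chosen in Step 2, and we may assume $\varepsilon\le a$. Fix a smooth function $0\le\eta\le1$ that equals $1$ on the unit ball and vanishes for $|u|\ge2$. Write $\eta=\hat k$, so that $\eta(\cdot/b)$ is the transform of $k_b(y):=b^dk(by)$.

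Set $\eta_\varepsilon(u):=\eta(\varepsilon u/a)$ and $\sigma_{\rm lo}:=k_{a/\varepsilon}*\sigma$. Lemma 8(b) gives

$$\|\sigma-\sigma_{\rm lo}\|_1\le C\,\mathcal T^{1/(2m+2)}.$$

It remains to show that $\|\sigma_{\rm lo}-\rho_G\|_1\le C\varepsilon$.

*Step 1: truncation.* Let $|u|_0^2:=\sum_j(u_{2j-1}^2+u_{2j}^2)/\nu_j\le|u|^2$. The function $\phi(u):=f(u)e^{-|u|_0^2/2}$ is the characteristic function of the rescaled heterodyne outcome $X$. Each coordinate of $X$ is distributed as an outcome of $R_i$ plus an independent centred normal variable of variance at most one. Hence

$$\mathbb EX=0,\qquad \mathbb E(u\cdot X)^2=|u|^2+|u|_0^2,\qquad \mathbb E|X|^3\le C\beta .$$

Let $\tilde X:=X\mathbf 1_{\{|X|\le\sqrt n\}}$ have characteristic function $\tilde\phi$. Then $\|\phi-\tilde\phi\|_{\mathcal M}\le2\,\mathbb P(|X|>\sqrt n)\le C\varepsilon/n$.

We invert $\tilde\phi$ locally, as in Wiener's lemma. For a small $b=b(m)$,

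$$\|(1-\tilde\phi)\eta(\cdot/b)\|_{\mathcal M}\le\mathbb E\|k_b-k_b(\cdot-\tilde X)\|_{L^1}\le b\,\|\nabla k\|_{L^1}\,\mathbb E|\tilde X|\le\tfrac12 .$$

Thus $\sum_{j\ge0}[(1-\tilde\phi)\eta(\cdot/b)]^j$ has norm at most $2$. On the ball $|u|\le b$ it equals $1/\tilde\phi$, and $|1-\tilde\phi|\le1/2$ there. On this ball we therefore have $\phi=\tilde\phi\,(1+r)$ with $\|r\|_{\mathcal M}\le C\varepsilon/n$.

If $a\le b/(2\kappa)$, then $|w_\ell u|\le b$ on the support of $\eta_\varepsilon$. Consequently

$$f_{\sigma_{\rm lo}}=(1+r')F,\qquad F(u):=\eta_\varepsilon(u)\,e^{|u|_0^2/2}\prod_\ell\tilde\phi(w_\ell u), \tag{7}$$

where $\|r'\|_{\mathcal M}\le(1+C\varepsilon/n)^n-1\le C\varepsilon$.

*Step 2: Taylor expansion.* On $|u|\le b\sqrt n/\kappa$ define

$$\psi(u):=\sum_\ell\log\tilde\phi(w_\ell u)+\tfrac12\big(|u|^2+|u|_0^2\big),$$

so that $F=\eta_\varepsilon e^{-|u|^2/2+\psi}$. For $3\le j\le2m+1$, the chain rule and Hölder's inequality give $|D^j\log\tilde\phi|\le C\,\mathbb E|\tilde X|^j\le C\beta n^{(j-3)/2}$. Hence $|D^j\psi|\le C\varepsilon$. At the origin, $\psi(0)=0$ and

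$$|D\psi(0)|\le\sqrt n\,|\mathbb E\tilde X|\le C\varepsilon,\qquad |D^2\psi(0)|=|\operatorname{Cov}X-\operatorname{Cov}\tilde X|\le C\varepsilon .$$

It follows that $|D^j\psi(u)|\le C_2\varepsilon(1+|u|^3)$ for $0\le j\le2m$, with $C_2$ independent of $a$.

Choose $a:=\min\{1,b/(2\kappa),1/(8C_2)\}$. Then $|\psi|\le C_2\varepsilon+|u|^2/4$ on the support of $\eta_\varepsilon$. Now write

$$F-e^{-|u|^2/2}=\eta_\varepsilon e^{-|u|^2/2}(e^\psi-1)-(1-\eta_\varepsilon)e^{-|u|^2/2}.$$

All derivatives of order at most $2m$ of both terms are bounded by $C\varepsilon(1+|u|)^Ce^{-|u|^2/4}$. For the second term we used that $1\le\varepsilon|u|/a$ on its support.

By Lemma 8(a), the operator $T$ with $f_T=F$ satisfies $\|T-\rho_G\|_1\le C\varepsilon$. By (2) and (7), also $\|\sigma_{\rm lo}-T\|_1\le C\varepsilon\|T\|_1\le C\varepsilon$. ∎

## V. Upper bounds: Proofs

In both cases it only remains to estimate the tail $\mathcal T$.

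### A. The $n$-splitter

*Proof of the upper bound in Theorem 1.* Let $t:=n/(\beta\nu)^2$. We may assume $t\ge4d$, since otherwise the bound is trivial for large $C$. We have

$$\mathcal T=n^m\int_{|v|\ge a/\beta}|f(v)|^{2n}\,dv .$$

Cover $\mathbb R^d$ by the closed cubes $Q_z$, $z\in\mathbb Z^d$, with side $l:=a/(2\sqrt d\,\beta)$ and centre $lz$. The cube $Q_0$ misses the domain of integration.

Fix $z\neq0$, and let $v_z$ minimise $s$ on $Q_z$. For $v\in Q_z$, Lemma 7 gives $2s(v)\ge s(v-v_z)\ge|v-v_z|/\sqrt3$. Hence

$$\int_{Q_z}|f|^n\le\int_{\mathbb R^d} e^{-n|v|^2/24}\,dv=Cn^{-m}.$$

Moreover $|v|\ge l|z|/2$ on $Q_z$. Lemma 6 and Bernoulli's inequality then give

$$|f(v)|^n\le\big(1+c|z|^2/(\beta\nu)^2\big)^{-n/2}\le(1+c|z|^2)^{-t/2}.$$

Multiplying the two estimates and summing, we obtain

$$\mathcal T\le C(1+c)^{-t/4}\sum_{z\ne0}(1+c|z|^2)^{-d}\le Ce^{-c't}.$$

Proposition 9 with $\kappa=1$ concludes the proof. ∎

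### B. The cascade

*Proof of Theorem 2(a).* Let $\Psi(v):=\prod_{\ell<n}|f(\theta^\ell v)|$. Since $w\ge n^{-1/2}$, we have $\mathcal T\le n^m\int_{|v|\ge a/\beta}\Psi^2$. By (3) and Proposition 9 with $\kappa=\lambda^{-1/2}$, it suffices to prove

$$\int_{|v|\ge a/\beta}\Psi^2\le Cn^{-2m-1}. \tag{8}$$

The constant $C_0$ is chosen last. Note that (4) implies $n\ge C_0\beta^2$.

*Step 1: large frequencies.* Let $\mathcal B$ be the ball $|v|\le\nu/\sqrt\lambda$. Outside $\mathcal B$, each factor of $\Psi^2$ is at most $1/2$ by Lemma 6. Keeping the factor with $\ell=0$ and using (1) and (4),

$$\int_{\mathbb R^d\setminus\mathcal B}\Psi^2\le2^{1-n}(\pi\nu)^m\le n^{-2m-1}.$$

*Step 2: reduction to geometric progressions.* For a constant $C_3\ge1$ to be fixed in Step 4, set

$$h:=\lceil C_3\beta^2\log^2n\rceil,\qquad L:=\lfloor n/h\rfloor,\qquad \vartheta:=\theta^h,\qquad \Xi:=n\nu .$$

If $C_0$ is large, then $n/2\le hL\le n$. So $L\log(1/\vartheta)$ lies between $\frac14\log\frac1\lambda$ and $\frac12\log\frac1\lambda$, and (4) implies the remaining hypotheses of Proposition 5.

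Let $Z:=\theta^IY/(2\pi)$, where $Y$ is as in Lemma 7 and $I$ is independent and uniform on $\{0,\dots,h-1\}$. Keep the indices $\ell=i+hj$ with $i<h$ and $j<L$. From $|f|\le e^{-s^2/2}$ and $1-\cos2\pi t\ge8\|t\|_{\mathbb T}^2$ we get

$$\Psi(v)\le\exp\big(-4h\,\mathbb E\,\Phi(v\cdot Z)\big). \tag{9}$$

Put $c_0:=\sqrt\lambda/(2\pi)$. For unit vectors $e$ we have $\mathbb E(e\cdot Z)^2\ge2c_0^2$, while $\mathbb E|Z|^3\le C\beta$. For a suitable $A=C\beta$, therefore,

$$\mathbb E\big[(e\cdot Z)^2\mathbf 1_{\{|Z|\le A\}}\big]\ge\tfrac32c_0^2,\qquad \mathbb P\big(|e\cdot Z|\ge c_0,\ |Z|\le A\big)\ge p_0:=\frac{c_0^2}{2A^2}. \tag{10}$$

The second inequality follows from the first. For large $C_0$, we also have $|v\cdot Z|\le\Xi$ whenever $v\in\mathcal B$ and $|Z|\le A$.

*Step 3: a pointwise bound.* Let $v=|v|e\in\mathcal B$ with $|v|\ge a/\beta$. On the event $|Z|\le A$,

$$\min\{(v\cdot Z)^2,1\}\ge\min\{a^2\beta^{-2},A^{-2}\}\,(e\cdot Z)^2 .$$

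Thus (6), (9) and (10) give $\Psi(v)\le e^{-ch/\beta^2}\le e^{-c\log^2n}$.

*Step 4: an integral bound.* Draw vectors $Z_1,\dots,Z_d$ successively. At stage $i$, choose measurably a unit vector $e_i$ orthogonal to $Z_1,\dots,Z_{i-1}$. Then draw $Z_i$ from the law of $Z$ conditioned on the event in (10) with $e=e_i$.

By construction $|\det(Z_1,\dots,Z_d)|\ge c_0^d$, and the law of each $Z_i$ is at most $p_0^{-1}$ times that of $Z$. Fix $C_3$ so that $4hp_0/d\ge C_1\log^2n$. Then

$$\int_{\mathcal B}\Psi\ \overset{1}{\le}\ \mathbb E\int_{\mathcal B}\prod_{i=1}^d e^{-(4hp_0/d)\,\Phi(v\cdot Z_i)}\,dv\ \overset{2}{\le}\ c_0^{-d}\Big(\int_{-\Xi}^{\Xi}e^{-C_1(\log L)^2\Phi(\xi)}d\xi\Big)^d\ \overset{3}{\le}\ c_0^{-d}.$$

In 1 we inserted $\mathbb E\Phi(v\cdot Z)\ge(p_0/d)\,\mathbb E\sum_i\Phi(v\cdot Z_i)$ into (9) and applied Jensen's inequality. In 2 we changed variables to $\xi_i=v\cdot Z_i$. Inequality 3 is (6).

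By Steps 3 and 4, the ball $\mathcal B$ contributes at most $Ce^{-c\log^2n}$ to the integral in (8). Together with Step 1, this proves (8). ∎

## VI. Optimality of the bounds: Proofs

One state gives all the lower bounds in Theorems 1 and 2.

**Example (Two displaced squeezed states).** Let $\beta\ge6$ and $\nu\ge2$, and put $q:=9/\beta^2\le1/4$ and $\alpha:=\sqrt{1-\nu^{-2}}$. Let $B$ be a Bernoulli variable of parameter $q$, centred and scaled to unit variance. Let $\omega$ be the squeezed vacuum with variances $1/(2\nu)$ in $x$ and $\nu/2$ in $p$. With $R=\sqrt{2/\nu}\,(x,p)$, define

$$\rho:=\mathbb E\big[W_{(\alpha B,0)}\,\omega\,W_{(\alpha B,0)}^\dagger\big].$$

For $m>1$, put the remaining modes in the vacuum. The state is in Williamson form with $\nu_1=\nu$, and

$$f(t,0)=e^{-t^2/(2\nu^2)}\,\mathbb Ee^{it\alpha B}. \tag{11}$$

Direct computation gives

$$\tfrac12q^{-1/2}\le\mathbb EB^3\le\mathbb E|B|^3\le q^{-1/2},\qquad \mathbb EB^4\le q^{-1}.$$

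Every quadrature of unit variance is distributed as $B\cos\varphi+G\sin\varphi$ for some $\varphi$, where $G$ is an independent standard normal variable. Since $\mathbb E|G|^3\le2\le q^{-1/2}$, Minkowski's inequality gives $\beta(\rho)\le2^{3/2}q^{-1/2}\le\beta$. Thus $\rho\in\mathcal S(\beta,\nu)$.

### A. The rate $\beta/\sqrt n$

For $|t|\le1$,

$$\log\mathbb Ee^{itB}=-\frac{t^2}2-\frac{it^3}6\,\mathbb EB^3+\mathcal O(\beta^2t^4).$$

Let $\sigma$ be a weighted convolution of $\rho$ with $w_\ell\le\kappa/\sqrt n\le1$. By (11),

$$f_\sigma(1,0)=e^{-1/2}\exp\Big(-\frac i6\,\alpha^3\,\mathbb EB^3\sum_\ell w_\ell^3+\mathcal O(\kappa^2\beta^2/n)\Big).$$

Here $n^{-1/2}\le\sum_\ell w_\ell^3\le\kappa n^{-1/2}$. For $n\ge C\beta^2$, with $C$ depending on $\kappa$, it follows that

$$\|\sigma-\rho_G\|_1\ge|f_\sigma(1,0)-e^{-1/2}|\ge c\beta/\sqrt n. \tag{12}$$

### B. The thresholds

*Proof of the lower bound in Theorem 1.* Let $t_0:=2\pi\sqrt{q(1-q)}/\alpha$, so that $|\mathbb Ee^{it_0\alpha B}|=1$ and $27\pi^2\le\beta^2t_0^2\le48\pi^2$. Evaluate the characteristic functions at $(\sqrt n\,t_0,0)$. For $n\ge\beta^2$ and $\nu\ge2$ this gives

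$$\|\rho^{\boxplus n}-\rho_G\|_1\ge e^{-nt_0^2/(2\nu^2)}-e^{-nt_0^2/2}\ge\tfrac12\,e^{-24\pi^2n/(\beta\nu)^2}.$$

For $n\ge C\beta^2$, average this with (12). For $\beta^2\le n\le C\beta^2$, the right-hand side is bounded below by a positive constant and $\beta/\sqrt n\le1$, so the claim holds as well. ∎

*Proof of Theorem 2(b).* Feed $\omega$ into both channels. At the point $((1-\lambda)^{-1/2},0)$, the output characteristic functions differ in modulus by

$$e^{-\lambda/(2(1-\lambda)\nu^2)}\,|f_\sigma(1,0)-e^{-1/2}|.$$

The first claim follows from (12).

For (5), measure $R_1$ at the output. The Gaussian channel yields a normal variable of variance at least $1-\lambda$. The cascade yields $S+G/\nu$, where $S:=\alpha\sqrt{1-\lambda}\sum_\ell w_\ell B_\ell$ and the $B_\ell$ are independent copies of $B$.

The pattern $(B_\ell)_\ell$ has Shannon entropy at most $Cn\beta^{-2}\log\beta$. Call a pattern *likely* if its probability is at least $\nu^{-1/4}$. There are at most $\nu^{1/4}$ likely patterns. By Markov's inequality, applied to minus the logarithm of the probability, the other patterns have total mass at most $Cn\log\beta/(\beta^2\log\nu)$.

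Consider the set of points within $\nu^{-1/2}$ of the value of $S$ on some likely pattern. Its length is at most $2\nu^{-1/4}$, so the Gaussian channel gives it probability at most $C\nu^{-1/4}$. The cascade gives it probability at least $1-Cn\log\beta/(\beta^2\log\nu)-\nu^{-1}$. This proves (5). ∎

## VII. Capacities of the cascade: Proofs

*Proof of Theorem 4(a).* The state is centred, and its covariance matrix is that of $\tau_N$. Each quadrature is distributed as a sum of two independent scaled random signs and an independent normal variable. Its kurtosis is therefore at most $3$, so $\beta(\rho)\le3$.

The cascade acts as the pure loss channel followed by a random shift of $(x,p)$ by $(tS,tS')$. Here $t=\sqrt{(1-\lambda)N}$, and $S,S'$ are independent copies of $\sum_\ell\pm w_\ell$. We choose $N$ so that the receiver can almost undo this shift.

*Step 1: choice of scale.* We use the usual pigeonhole argument over scales. Fix a large integer $A$, let $\mu$ be the law of $S$, and write $I(x,r):=[x-r,x+r]$. Every atom of $\mu$ has mass at least $2^{-n}$. Hence

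$$b_j:=\mathbb E\log\mu\big(I(S,A^{-2j})\big)$$

is a non-increasing sequence in $[-n,0]$, and $b_j-b_{j+1}\le1/A$ for some $1\le j\le An$.

Take $t:=A^{2j+1}$, so that $1\le(1-\lambda)N\le A^{4An+2}$. By Jensen's inequality, the law $\mu'$ of $X:=tS$ satisfies

$$\mathbb E\,\frac{\mu'(I(X,1/A))}{\mu'(I(X,A))}\ge e^{-1/A}\ge1-\frac1A. \tag{13}$$

*Step 2: decoding.* The receiver partitions $\mathbb R$ into intervals of length $A$, with a uniformly random offset, and measures projectively which interval contains $x$. He draws $\hat X$ from $\mu'$ conditioned on that interval, setting $\hat X=0$ if the interval has no mass, and shifts $x$ by $-\hat X$. He then does the same for $p$.

Send half of a two-mode squeezed vacuum with $E$ photons per mode. Let $\zeta$ be the joint state that the pure loss channel alone would produce.

Except with probability $2A^{-1/2}$, the point $X$ is at distance at least $\sqrt A$ from the endpoints of its interval. In that case, Chebyshev's inequality shows that the measurement returns this interval with probability $1-\mathcal O_E(1/A)$. By the gentle measurement lemma it disturbs the state by $\mathcal O_E(A^{-1/2})$. The interval then contains $I(X,1/A)$ and lies inside $I(X,A)$. By (13), $|\hat X-X|\le1/A$ apart from an event of probability at most $1/A$.

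The same reasoning applies to $p$. Displacement channels commute and are strongly continuous. The decoded state therefore tends to $\zeta$ in trace norm as $A\to\infty$, uniformly in $n$.

*Step 3: the capacity.* The capacity is at least the mutual information between reference and output, minus $g(E)$ [14]. Mutual information cannot increase under decoding, and it is lower semicontinuous in trace norm. Its value on $\zeta$ is $g(E)+g(\lambda E)-g((1-\lambda)E)$. A sufficiently large $A=A(\lambda,E,\epsilon)$ thus gives the claim, and the bound on $N$ follows from Step 1. ∎

*Proof of Theorem 4(b).* Shirokov [17, Section 5] proved that, for an oscillator input and fixed $E$, both capacities are uniformly continuous on the set of all channels in the energy-constrained diamond norm. That norm is bounded by the diamond norm. For $C'\ge C_0$, Theorem 2(a) bounds the latter by $C\beta/\sqrt n\le C/\sqrt{C'}$. It suffices to take $C'$ large. ∎

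## Appendix: Geometric progressions modulo one

In this appendix, constants depend only on $\gamma_1$ and $\gamma_2$. The determinant of a lattice is its covolume in its real span. For a polynomial $P$, we write $|P|$ for the Euclidean norm of its coefficients and $\mathsf M(P)$ for its Mahler measure. Recall that $\mathsf M$ is multiplicative, is at least $1$ on monic polynomials, and satisfies $\mathsf M(P)\le|P|$.

We use four published results.

- **Submodularity** [10]. Sublattices of a Euclidean lattice satisfy $\det(U+V)\det(U\cap V)\le\det U\det V$.
- **Reverse Minkowski theorem** [11]. If every sublattice of a lattice $\Lambda$ of rank $L$ has determinant at least $1$, then $\sum_{z\in\Lambda}e^{-100\pi(\log L+2)^2|z|^2}\le3/2$.
- **Dobrowolski's theorem** [18], in a weakened form. There is an absolute $c_D>0$ such that, for $L\ge3$, every non-zero $P\in\mathbb Z[x]$ of degree at most $L$ with $\log\mathsf M(P)<c_D/\log^3L$ is, up to sign, a power of $x$ times a product of cyclotomic polynomials.
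- **The pure Fisher–Hartwig determinant** [19]. The Gram matrix of the polynomials $x^i(x-1)^k$, $0\le i<s$, is the Toeplitz matrix with symbol $|1-z|^{2k}$. Its determinant is $\prod_{i<s}i!\,(i+2k)!/((i+k)!)^2$.

Taking ratios of consecutive determinants in the last formula, we see that for $k\ge1$ every monic real multiple $S$ of $(x-1)^k$ of degree $j$ satisfies

$$|S|^2\ge\frac{(j-k)!\,(j+k)!}{(j!)^2}\ge\Big(1+\frac kj\Big)^k\ge e^{k^2/(j+k)}. \tag{14}$$

### A. A determinant bound

Let $\mathcal P_j$ be the space of rational polynomials of degree less than $j$. Fix $M\ge1$. For a subspace $V\subseteq\mathcal P_L$, let $H(V)$ and $D(V)$ be the determinants of $V\cap\mathbb Z[x]$ for the quadratic forms $|P|^2$ and $|P|^2+M^2P(\vartheta)^2$, respectively. Then

$$H(V)\ge1,\qquad D(V)=H(V)\sqrt{1+M^2\,\mathsf e(V)^2},$$

where $\mathsf e(V)$ is the norm of the functional $P\mapsto P(\vartheta)$ on the real span of $V$, equipped with $|\cdot|$.

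**Lemma 10.** *There are $\delta\in(0,1/e]$ and $C_4$ with the following property. Let $\vartheta=e^{-\gamma/L}$ with $\gamma\in[\gamma_1,\gamma_2]$. If $M\ge L\ge3$ and $L\ge C_4\log M\log^3L$, then*

$$D(V)\ge\delta^{L-\dim V}D(\mathcal P_L)\qquad\text{for all subspaces }V\subseteq\mathcal P_L .$$

*Proof.* Let $\delta\le1/e$, to be fixed at the end, and put $F(V):=\log D(V)+\dim V\log\delta$. We must show that $\mathcal P_L$ minimises $F$.

For $j\le L$, the function $F$ has a minimiser among the subspaces of $\mathcal P_j$, because only finitely many of them have determinant below a given bound. By submodularity, the sum of two minimisers is a minimiser. Let $V_j$ be the largest one, and put $r_j:=j-\dim V_j$. Comparison with $\mathcal P_j$ gives

$$1\le H(V_j)\le D(V_j)\le\delta^{r_j}\sqrt{1+M^2L}\le\delta^{r_j}M^2. \tag{15}$$

In particular, $r_j\le2\log M\le L/100$ if $C_4$ is large.

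*Step 1: $V_j+xV_j\subseteq V_{j+1}$ for $j<L$.* Suppose that $U\subseteq\mathcal P_{j+1}$ minimises $F$ among its own subspaces. Then

$$F(U+V_{j+1})\le F(V_{j+1})+F(U)-F(U\cap V_{j+1})\le F(V_{j+1}),$$

so $U\subseteq V_{j+1}$. The space $V_j$ has this property. So does $xV_j$, because

$$F(xU)=F(U)-\frac12\log\frac{1+M^2\,\mathsf e(U)^2}{1+\vartheta^2M^2\,\mathsf e(U)^2},$$

and the subtracted term is non-decreasing under inclusion.

*Step 2: a common divisor.* Considering degrees shows that $\dim(V+xV)>\dim V$ for $V\neq0$. Hence $r_j$ is non-increasing for $L/2\le j\le L$. Since $r_j\le L/100$, there is a $j\in[L/2,L-1]$ with $r_{j+1}=r_j=:r$.

If $r=0$, then $r_L=0$ and the lemma follows. Suppose that $r\ge1$. Put $V:=V_j$ and $s:=\dim V\ge L/4$. By Step 1, $\dim(V+xV)=s+1$.

Any $s$-dimensional space of polynomials with this property has the form $P\cdot\mathcal P_s$. This is clear for $s=1$. For $s\ge2$, the space $V':=x^{-1}(V\cap xV)$ has dimension $s-1$. It satisfies $V'+xV'\subseteq V$, with equality by a dimension count, so the claim follows by induction.

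Choose $P\in\mathbb Z[x]$ primitive. Then $\deg P\le r$, and by Gauss's lemma $P,xP,\dots,x^{s-1}P$ is a basis of $V\cap\mathbb Z[x]$. Gram–Schmidt orthogonalisation gives

$$H(V)=\prod_{i=0}^{s-1}\min\{|PS|:\ S\text{ real and monic of degree }i\}\ge\mathsf M(P)^s. \tag{16}$$

By (15), $\log\mathsf M(P)\le8\log M/L\le8/(C_4\log^3L)$. For large $C_4$, Dobrowolski's theorem yields

$$P=\pm x^{l}(x-1)^kQ,$$

where $Q$ is a product of cyclotomic polynomials with $|Q(1)|\ge1$.

*Step 3: a lower bound on $\mathsf e(V)$.* For $|z|=1$ we have $|\vartheta-z|^2\ge\vartheta|1-z|^2$. Hence

$$|P(\vartheta)|\ge\vartheta^r(1-\vartheta)^k\ge c^rL^{-k}.$$

Let $S_0:=1+x+\dots+x^{\lfloor s/2\rfloor-1}$, so that $S_0(\vartheta)\ge cL$. Both $S_0$ and $(x-1)S_0^2$ have coefficients in $\{0,\pm1\}$, and so have norm at most $\sqrt L$. The coefficients of $P$ have absolute sum at most $2^r$, and so do those of $P/(x-1)$ when $k\ge1$.

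Use the test polynomial $PS_0\in V$ if $k=0$, and $PS_0^2\in V$ if $k\ge1$. In either case its norm is at most $2^r\sqrt L$. With $k':=\max\{k-1,0\}$, we obtain

$$\mathsf e(V)\ge c^rL^{1/2-k'}. \tag{17}$$

*Step 4: a lower bound on $H(V)$.* By (14) and (16), and trivially if $k=0$,

$$\log H(V)\ge\frac{k^2}2\sum_{i=0}^{s-1}\frac1{2r+i}\ge\frac{k^2}2\log\frac L{8r}.$$

Since $\log(L/8r)\ge1$ and $k^2/2-k'\ge k^2/4$, it follows that

$$\log\big(H(V)L^{-k'}\big)\ge\frac{k^2}4-k\log(8r)\ge-\log^2(8r)\ge-8r .$$

Together with (17), this gives $D(V)\ge M\,H(V)\,\mathsf e(V)\ge c_*^rM\sqrt L$, where $c_*>0$ does not depend on $\delta$. On the other hand, (15) gives $D(V)\le\delta^rM\sqrt{2L}$. For $\delta:=\min\{c_*/2,1/e\}$ these bounds contradict $r\ge1$. ∎

### B. Proof of Proposition 5

Apply Lemma 10 with $M:=\Xi^2$, taking $C_1\ge2C_4$. Let $y:=(\vartheta^j)_{j<L}$. The lattice of that lemma is $\mathbb Z^L$ with Gram matrix $I+M^2yy^\intercal$. Its dual is $\mathbb Z^L$ with the norm

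$$|z|_*^2:=|z|^2-\frac{(z\cdot y)^2}{|y|^2+M^{-2}}.$$

A primitive sublattice of rank $r$ of the dual has determinant $D(V)/D(\mathcal P_L)$, where $V$ is its annihilator, of codimension $r$. By Lemma 10, every sublattice of rank $r$ of the dual thus has determinant at least $\delta^r$.

In particular, $|z|_*\ge\delta$ for $z\ne0$. The reverse Minkowski theorem, applied to the dual scaled by $1/\delta$, gives

$$\sum_{z\in\mathbb Z^L}e^{-T|z|_*^2}\le\frac32,\qquad T:=\frac{100\pi(\log L+2)^2}{\delta^2}.$$

Take $C_1$ so large that $T\le C_1\log^2L$, and hence $T\le L$. For $|\xi|\le\Xi$ we then have $\xi^2/M^2\le1/T\le\delta^2/2$.

Now $\Phi(\xi)=\min_{z\in\mathbb Z^L}|\xi y-z|^2$. Completing the square gives, for a suitable real $\xi_z$,

$$|\xi y-z|^2+\frac{\xi^2}{M^2}=|z|_*^2+\big(|y|^2+M^{-2}\big)(\xi-\xi_z)^2. \tag{18}$$

If the minimum is attained at $z=0$, then $\Phi(\xi)\ge\xi^2$, since $|y|\ge1$. Otherwise (18) gives $\Phi(\xi)\ge\delta^2/2$. This proves the first part of (6).

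For the second part, (18) yields

$$\int_{-\Xi}^{\Xi}e^{-T\Phi(\xi)}\,d\xi\le e\sum_{z\in\mathbb Z^L}e^{-T|z|_*^2}\int_{\mathbb R}e^{-T(\xi-\xi_z)^2}\,d\xi\le\frac{3e}2\sqrt{\frac\pi T}\le1 .$$

Since $T\le C_1\log^2L$, the proof is complete. ∎
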